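# Dubins Tours Tangent to Many Circles: A Transition at the Turn Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Manyam, Casbeer, Von Moll and Fuchs studied the shortest Dubins path that ends tangentially on a distant circle whose radius equals the minimum turn radius $r$. We ask how short a whole tour of tangential visits can be. The targets are $n$ possibly overlapping circles of a common radius $R$, with prescribed rotational directions and with centers in a fixed square. For fixed $R$, the worst-case length of the shortest tour is $(c+o(1))\,rn$ with an explicit $c=c(R/r)$ if $R<r$. It is $(2\pi+o(1))\,rn/\log_2 n$ if $R=r$, and $\Theta(n^{2/3})$ if $R>r$. Equal radii are therefore a critical case. For $R=r(1+n^{-\alpha})$ with fixed $\alpha\ge0$, the worst-case length is $n^{\min\{1,(2+\alpha)/3\}+o(1)}$.*

## I. INTRODUCTION

A fixed-wing aircraft is commonly modeled as a Dubins vehicle, which moves forward at constant speed with turn radius at least $r$. A sensor pointing sideways from the aircraft sees a target at range $R$ exactly when the flight path is tangent, in the appropriate direction, to the circle of radius $R$ around the target. Observing many targets then calls for a tour tangent to many circles.

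A single visit is well understood. In [1], the shortest path to a circle is analyzed for $R=r$ and a start more than $4r$ away, and the Dubins traveling salesman problem with neighborhoods [2] is named as an application. Chen [3] removed both restrictions, and Jha, Chen and Shima [4] treated paths via one intermediate circle. Long tours have mainly been studied for points. Savla, Frazzoli and Bullo [5] showed that $n$ points can force linear length. Their bounds, together with the estimate of Kim and Cheong [6], place the asymptotic worst-case cost per point between $\pi r$ and $7\pi r/6$. For uniformly random points the length is of order $n^{2/3}$ [5], [7].

In this paper, we prove lower bounds for all tours of tangential visits, together with matching upper bounds. They show how much can be gained by going beyond the paths of [1] and its assumption of equal radii. When $R=r$, the two-segment paths found in [1] already attain the optimal worst-case length, including its leading constant. Any fixed smaller radius costs a factor of order $\log n$ more. Any fixed larger radius allows a tour of length $O(n^{2/3})$ on every instance. To our knowledge these bounds are new for $R>0$. For $R=0$ they close the gap above at $\pi r$. The growth with $n$ is due to tangency, since for fixed $R>0$ one sweep of the square enters all the disks.

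Several of our tools come from combinatorial geometry. The order $n/\log n$, derived from the Erdős–Szekeres theorem [8], is known for partitions into convex polygons [9], and related extremal bounds are known for the total turning angle of a tour [10]. Our sharp constant uses Suk's theorem [11] and the same-type lemma [12]. The sweep in Section II-C is in the spirit of the argument by angular sectors in [13]. Serving targets in pairs, as in Section II-A, goes back to [5].

We write L and R for left and right arcs of radius $r$, C for either, and S for a segment. By Dubins' theorem [14], two configurations are joined by a shortest path of type CSC or CCC, in which pieces may vanish.

### A. Problem Statement

An instance consists of $n$ circles, each with a rotational direction. A path *visits* a circle if at some time it lies on the circle, with its heading tangent in that direction. For $R=0$ this means passing through the center. A *tour* is a path that visits all the circles, in any order, and returns to its initial position and heading. We seek $T_R(n)$, the supremum over all instances of the length of the shortest tour.

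### Notations

Lengths are scaled so that $r=1$, and the vehicle has unit speed.

| Symbol | Meaning |
|---|---|
| $x(t),\ \theta(t)$ | Position and continuous real-valued heading |
| $u=\dot\theta\in[-1,1]$ | Turn rate |
| $e(\theta),\ \nu(\theta)$ | $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$, so that $\dot x=e(\theta)$ |
| $z=x+R\nu(\theta)$ | The point at distance $R$ to the left of the vehicle |
| $x_1,\ z_1$ | First coordinates of $x$ and $z$ |

## II. MAIN RESULT

**Assumption 1.** The centers are distinct points of a fixed square $Q=[0,W]^2$, with $W>0$. No separation between them is required.

**Assumption 2.** All circles have the same radius $R\ge0$.

A counter-clockwise circle is visited exactly when $z$ is at its center. We therefore describe configurations by $(z,\theta)$, and note that

$$\dot z=(1-Ru)\,e(\theta).\tag{1}$$

The point $z$ must keep advancing if $R<1$, can stop if $R=1$, and can move backward if $R>1$. These cases are treated in the three subsections below. All our lower bounds use counter-clockwise circles. In the upper bounds, the clockwise circles are served separately by the mirror image of the construction.

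Three elementary facts are used throughout.

* **(F1)** Any two visiting configurations are joined by an LSL path of length at most $D=\sqrt2W+2R+2+4\pi$. In particular, $T_R(n)\le Dn$.
* **(F2)** A sequence of paths with bounded lengths and starting points has a subsequence whose lengths, positions and headings (modulo $2\pi$) converge to those of a path. This follows from the Arzelà–Ascoli theorem.
* **(F3)** If $R\le1$ and $z(s)\ne z(t)$, then at some time in $[s,t]$ the heading is parallel to the line through $z(s)$ and $z(t)$. Indeed, the component of (1) normal to this line has integral zero, and the weight $1-Ru$ is nonnegative and not almost everywhere zero.

In a tour, we fix one visiting time for each circle. These times $t_1<\dots<t_n$ cut the tour into $n$ cyclically ordered *legs*.

### A. Circles smaller than the turning circle

For $0\le R<1$, put

$$\omega=\arccos\frac{1+R}{2},\qquad c=\min\Big\{\pi,\ \frac\pi2+2\omega\Big\}.$$

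**Proposition 1.** *For fixed $R\in[0,1)$ and $n\ge3$, we have $cn\le T_R(n)\le(c+o(1))n$.*

#### 1) Lower bound

**Lemma 1.** *Suppose a path of length $\ell>0$ has $z(\ell)=z(0)$. Then $\ell\ge3c/2$. If moreover $\theta(\ell)-\theta(0)\in\pi\mathbb Z$, then $\ell\ge2c$.*

All lemmas are proved in the Appendix.

Let $K=5/(1-R)$. Take $n$ centers $(\xi,K\xi^2)$ with distinct $\xi\in(0,\delta)$, where $\delta$ is small, and consider any tour. Call a leg *short* if its length is at most $1$, and *long* otherwise.

On a short leg, the component of $\dot z$ along the initial heading is at least $(1-R)\cos1$, so the leg has length $O(\delta)$. All chords between centers have slope $O(\delta)$. By (F3), the heading on a short leg is therefore within $O(\delta)$ of a multiple of $\pi$.

Two short legs cannot be consecutive. If they were, $\cos\theta$ would have constant sign and absolute value at least $1/2$ on both. The three abscissae $\xi_1,\xi_2,\xi_3$ would be monotone, and the two legs would have total length at most $2|\xi_3-\xi_1|/(1-R)$. The two chords have slopes $K(\xi_1+\xi_2)$ and $K(\xi_2+\xi_3)$, both in $(0,1)$. By (F3), the heading would vary by at least $K|\xi_3-\xi_1|/2$. This exceeds the total length, contradicting $|u|\le1$.

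Fix $\eta>0$. For small $\delta$, every long leg has length at least $3c/2-\eta$, and every long leg between two short legs has length at least $2c-\eta$. Otherwise we could let $\delta\to0$ and obtain from (F2) a path of length at least $1$ that violates Lemma 1.

Thus a long leg adjacent to $j\in\{0,1,2\}$ short legs has length at least $c(1+j/2)-\eta$. Each short leg has two long neighbors, so the weights $1+j/2$ sum to $n$. The tour has length at least $(c-\eta)n$, and $\eta$ is arbitrary.

#### 2) Upper bound

**Lemma 2.** *There is $\chi\in\{0,\pi\}$ with the following property. For every $\eta>0$ there is $\delta\in(0,\eta)$ such that, whenever $|z-z'|\le\delta$ and $|\theta-\theta'|\le\delta$, a path of length at most $2c+\eta$ leads from $(z,\theta)$ to $(z',\theta'+\chi)$.*

Cut $Q$ into cells of diameter at most $\delta$. Pair the centers within each cell, leaving at most one unpaired. The line through a pair has a direction in $[0,\pi)$. Cut this range into intervals of length at most $\delta$, and group the pairs by cell and interval. There are $O_\delta(1)$ groups.

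Let $\varphi_j$ be the direction of the $j$th pair in a group. Visit both of its circles by a segment of heading $\varphi_j+j\chi$, which has length at most $\delta$. Join successive segments by Lemma 2. Use (F1) to join the groups and the unpaired circles. The total length is at most

$$\frac n2(2c+2\eta)+O_\delta(1).$$

This proves Proposition 1. ∎

**Corollary 1.** *For $R\le\sqrt2-1$, and in particular for point targets, $T_R(n)=(\pi+o(1))n$.*

*Proof.* The inequality $\omega\ge\pi/4$ is equivalent to $R\le\sqrt2-1$. ∎

### B. Circles equal to the turning circle

**Proposition 2.** $T_1(n)=(2\pi+o(1))\,n/\log_2n$.

A set is in *general position* if no three of its points are collinear. Points listed by increasing abscissa form a *cup* if the slopes of successive chords increase, and a *cap* if they decrease. We use three known results.

* **Erdős–Szekeres [8]** (see also [11, Theorem 2.2]). There are $\binom{2k}{k}$ points in general position, with distinct abscissae, containing no cup or cap of $k+2$ points.
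* **Suk [11].** Any $m$ points in general position include $(1-o(1))\log_2m$ points in convex position.
* **Same-type lemma [12].** For every $m$ there is $\beta>0$ with the following property. Disjoint finite sets $X_1,\dots,X_m$, whose union is in general position, have subsets $Y_i\subseteq X_i$ with $|Y_i|\ge\beta|X_i|$ such that the orientation of three points from distinct $Y_i,Y_j,Y_l$ depends only on $(i,j,l)$.

#### 1) Lower bound

Let $k$ be least with $\binom{2k}{k}\ge n$, so that $k=\frac12\log_2n+O(\log\log n)$. Take $n$ points of the Erdős–Szekeres set, translated into the positive quadrant. Multiply their abscissae by $\delta^2$ and their ordinates by $\delta^3$. We keep $n$ fixed and let $\delta\to0$.

The resulting centers have diameter $O(\delta^2)$, and all chords have slope $O(\delta)$. The slopes of two chords with a common endpoint differ by at least $\kappa\delta$, where $\kappa>0$ does not depend on $\delta$.

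Let a tour visit the centers $p_1,\dots,p_n$ at times $t_1,\dots,t_n$, with indices read cyclically. By (F3), choose $s_i\in[t_i,t_{i+1}]$ at which the heading is parallel to $p_ip_{i+1}$. Call $i$ a *break* if $\cos\theta$ vanishes somewhere in $[s_{i-1},s_i]$. At both ends of this interval the heading is within $O(\delta)$ of $\pi\mathbb Z$. Hence every break satisfies

$$s_i-s_{i-1}\ge\pi-O(\delta).\tag{2}$$

There is at least one break, since $x_1$ is periodic.

Suppose none of $i,\dots,j$ is a break. Then $\cos\theta$ has constant sign on $[t_i,t_j]$. Assume first that it is positive. Then $z_1$ is nondecreasing there, so $p_i,\dots,p_j$ have increasing abscissae. The coordinate $x_1=z_1+\sin\theta$ also increases. For $i<h<j$ this gives

$$\sin\theta(s_{h-1})-\sin\theta(s_h)\le z_1(s_h)-z_1(s_{h-1})=O(\delta^2).$$

If the chord slope decreased at $p_h$, the left side would be at least $\kappa\delta/2$, which is impossible for small $\delta$. So $p_i,\dots,p_j$ form a cup. If $\cos\theta$ is negative, rotating the plane by $\pi$ shows that they form a cap.

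A run without a break thus has at most $k+1$ indices, and there are at least $n/(k+2)$ breaks. Summing (2) and letting $\delta\to0$ gives

$$T_1(n)\ge\frac{\pi n}{k+2}=(2\pi-o(1))\frac n{\log_2n}.$$

#### 2) Upper bound

By (1), the point $z$ stands still when $u=1$ and moves straight when $u=0$. It can therefore trace a convex polygon counter-clockwise in time $2\pi$ plus the perimeter. Joining such polygons one at a time by (F1) would lose a constant factor. The next lemma lets us join many of them with one extra revolution.

**Lemma 3.** *For every $M\ge3$ there is $\beta_M>0$ with the following property. Every sufficiently large finite set $X$ in general position has disjoint subsets $Y_1,\dots,Y_M$, each of size at least $\beta_M|X|$, such that any points $y_i\in\operatorname{conv}Y_i$, $1\le i\le M$, are the vertices of a convex $M$-gon.*

By perturbation and (F2), it suffices to treat centers in general position. Fix $M$ and $\delta$, and cut $Q$ into square cells of side at most $\delta$.

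Suppose a cell has at least $n/\log^2n$ unserved centers with the same rotational direction. Apply Lemma 3 to them. By Suk's theorem, each $Y_i$ contains the vertex set $P_i$ of a convex $k$-gon, where now $k=(1-o(1))\log_2n$.

The polygon $H=\operatorname{conv}(P_1\cup\dots\cup P_M)$ has a vertex in every $P_i$. Otherwise a point of $P_i$ would be a convex combination of points $y_j\in\operatorname{conv}P_j$ with $j\ne i$, contrary to Lemma 3.

Let $z$ trace $H$. When it first reaches a vertex belonging to $P_i$, its heading is that of a supporting line of $P_i$, with $P_i$ on the left. It can therefore make one circuit of $P_i$ and return to the same configuration. All these polygons have perimeter at most $4\delta$. Including one connection by (F1), this batch serves $Mk$ circles with length at most $(M+1)(2\pi+4\delta)+D$.

Repeat for as long as possible, and serve the remaining $O_\delta(n/\log^2n)$ circles by (F1). We obtain

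$$\limsup_{n\to\infty}\frac{T_1(n)\log_2n}{n}\le\frac{(M+1)(2\pi+4\delta)+D}{M}.$$

Letting $M\to\infty$ and $\delta\to0$ proves Proposition 2. ∎

**Corollary 2.** *For $R=1$ and counter-clockwise circles, the optimal worst-case length $(2\pi+o(1))n/\log_2n$ is attained by concatenating the LS paths of [1, Proposition 2].*

*Proof.* The tours above, including their LSL connections, alternate between left arcs on target circles and segments that end tangentially on target circles. The number of pieces is bounded in terms of $n$, so this form survives the limit in (F2). ∎

### C. Circles larger than the turning circle

Write $R=1+\varepsilon$, where $0<\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ is any fixed number. In this subsection, constants depend only on $W$ and $\varepsilon_0$. By (1), we have $|\dot z|\le V:=2+\varepsilon_0$.

**Proposition 3.** *There is $C$ such that, for all sufficiently large $n$ and all $\varepsilon\in(0,\varepsilon_0]$:*

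*(a)* $T_R(n)\le C\,n^{2/3}\varepsilon^{-1/3}$;

*(b)* $T_R(n)\ge n^{2/3}/C$;

*(c)* $T_R(n)\ge\min\{n,\ n^{2/3}\varepsilon^{-1/3}\}\,\exp\big(-C\sqrt{\log n\,\log\log n}\big)$.

#### 1) Upper bound

**Lemma 4.** *Let $0<\tau\le1/2$ and $w=\varepsilon\tau^2/8$. Suppose $q-p=\lambda e(\varphi)+\mu\nu(\varphi)$, with $|\mu|\le w$ and $\lambda\ge-w$. Then an LSL path of total turning $\tau$ leads from $(z,\theta)=(p,\varphi-\tau/2)$ to $(q,\varphi+\tau/2)$.*

Let $A_0$ be the set of unserved centers and $m=|A_0|$. Order them by abscissa, breaking ties arbitrarily. For an integer $k\ge1$, put $\tau=1/(2k)$ and $\varphi_i=(i-\frac12)\tau$.

For $i=1,\dots,k$, partition the plane into strips of width $w$ and direction $\varphi_i$. Obtain $A_i$ by deleting the first point of $A_{i-1}$ in each strip that meets $A_{i-1}$. The total number of deleted points is at most

$$k\Big(\frac{\sqrt2W}{w}+2\Big)\le\frac{Bk^3}{\varepsilon},\qquad B=46W+2\varepsilon_0.$$

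Every $q\in A_i$ has an earlier point $p\in A_{i-1}$ in its strip. In the notation of Lemma 4, we have $|\mu|\le w$ and $\lambda\cos\varphi_i-\mu\sin\varphi_i\ge0$. Since $0<\varphi_i<1/2$, it follows that $\lambda\ge-w$. Hence the lemma joins $(p,(i-1)\tau)$ to $(q,i\tau)$.

If $m>Bk^3/\varepsilon$, then $A_k$ is nonempty. Tracing back from one of its points gives a path that visits $k+1$ circles. They are distinct because their centers increase in our order. The heading stays in $[0,1/2]$, so $\dot x_1\ge1/2$ and the path has length at most $2(W+2R)$.

Choose the largest $k\ge0$ with $m>Bk^3/\varepsilon$, where $k=0$ means visiting a single circle. Then $k+1\ge(\varepsilon m/B)^{1/3}$. By concavity, removing these circles lowers $m^{2/3}$ by at least $\frac23(\varepsilon/B)^{1/3}$. So at most $\frac32(B/\varepsilon)^{1/3}n^{2/3}$ such paths serve all the circles. Joining them by (F1) proves (a).

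#### 2) Lower bound for a fixed radius

As in the bound for points in [7], we choose the centers independently and uniformly in $Q$. Suppose there is a tour of length at most $n\tau$, where $\tau\le1$. Let it visit $p_i$ at time $t_i$, with $\theta(t_1)\in[0,2\pi)$, and put

$$m_i=\Big\lceil\frac{t_{i+1}-t_i}{\tau}\Big\rceil\quad(i<n),\qquad h_i=\Big\lfloor\frac{\theta(t_i)}\tau\Big\rfloor .$$

Then $m_i\ge1$, $\sum m_i\le2n$ and $|h_{i+1}-h_i|\le m_i$. On the $i$th leg, the heading is within $2m_i\tau$ of $h_i\tau$. By (1),

$$|\langle p_{i+1}-p_i,e(h_i\tau)\rangle|\le Vm_i\tau,\qquad|\langle p_{i+1}-p_i,\nu(h_i\tau)\rangle|\le2Vm_i^2\tau^2 .$$

Fix the visiting order and the sequences $(m_i)$ and $(h_i)$. Revealing the centers in that order shows that these inequalities all hold with probability at most $\prod_{i<n}8V^2m_i^3\tau^3/W^2$.

There are $n!\le n^{n-1}$ orders and at most $2^{2n}$ sequences $(m_i)$. For each $(m_i)$ there are at most $(8/\tau)\prod3m_i$ sequences $(h_i)$. Also, $\prod m_i^4\le2^{4\sum m_i}\le2^{8n}$. The probability that such a tour exists is therefore at most

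$$\frac{2^{13}}{\tau}\Big(\frac{24\cdot2^{10}\,V^2n\tau^3}{W^2}\Big)^{n-1}.$$

This tends to zero when $\tau$ is a sufficiently small constant times $n^{-1/3}$, which proves (b).

#### 3) Lower bound near the turn radius

The first lemma below limits the sideways motion of $z$. The second supplies point sets that meet every thin rectangle in few points.

**Lemma 5.** *Suppose $z$ passes through $p$ and $q$ during a time interval of length $\sigma\le1$ with initial heading $\theta_0$. Then*

$$|\langle q-p,\nu(\theta_0)\rangle|\le2\sigma|q-p|+3\varepsilon\sigma^2 .$$

**Lemma 6.** *For every $A\ge1$ and every positive integer $N$, there are $N$ points in the unit square such that each rectangle of area at most $A/N$, in any orientation, contains $O_A(\log 2N)$ of them.*

If $\varepsilon>1$, then (c) follows from (b). Otherwise put

$$\varepsilon'=\max\{\varepsilon,1/n\},\qquad K=\big\lceil\exp\sqrt{\log n\,\log\log n}\,\big\rceil .$$

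Let $J\ge0$ be the largest integer with $K^J\le1/\varepsilon'$. Set $N=\lfloor n/K^J\rfloor\ge1$ and $\tau=N^{-1/3}$. Take sets $F$ and $G$ of sizes $N$ and $K$ from Lemma 6, with $A$ a sufficiently large constant. The centers are

$$\frac W3\Big(f+\tau^2\sum_{l=0}^{J-1}K^{-l}g_l\Big),\qquad f\in F,\quad g_0,\dots,g_{J-1}\in G.\tag{3}$$

They lie in $Q$. We count them by their labels $(f,g_0,\dots,g_{J-1})$, so coincidences do not matter. There are between $n/2$ and $n$ labels. Add arbitrary centers to obtain exactly $n$ circles.

Consider a time interval of length $\sigma=\tau/K$ with initial heading $\theta_0$. By (1), the centers visited during it lie in a rectangle with sides $O(\sigma)$ and $O(\sigma^2)$. The corresponding points $f$ lie in a rectangle with sides $O(\tau)$ and $O(\tau^2)$. Its area is $O(1/N)$, so there are $O(\log n)$ choices of $f$.

Next fix $f,g_0,\dots,g_{l-1}$, where $l<J$, and put $d=\tau^2K^{-l}$. Centers with this prefix are at mutual distance $O(d)$. By Lemma 5, the components along $\nu(\theta_0)$ of those visited differ by

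$$O(\sigma d+\varepsilon\sigma^2)=O(d/K).$$

Here we used $\sigma\le1/K$ and $\varepsilon\sigma^2\le K^{-J}\tau^2\le d/K$. The terms after $g_l$ in (3) also contribute $O(d/K)$. Hence the possible points $g_l$ lie in a strip of width $O(1/K)$. They also lie in the unit square, so Lemma 6 leaves $O(\log K)=O(\log n)$ choices.

Each interval thus serves at most $(C_1\log n)^{J+1}$ labels, for a constant $C_1$. A tour is closed, so its length $\ell$ is at least $2\pi$, and it is covered by at most $2\ell/\sigma$ intervals. Since $\tau\ge(K\varepsilon'n)^{-1/3}$, we get

$$\ell\ge\frac{n\sigma}{4(C_1\log n)^{J+1}}\ge\frac{n^{2/3}(\varepsilon')^{-1/3}}{4K^{4/3}(C_1\log n)^{J+1}} .$$

The last numerator equals $\min\{n,n^{2/3}\varepsilon^{-1/3}\}$. Also $J\le\sqrt{\log n/\log\log n}$, so the denominator is $\exp O(\sqrt{\log n\log\log n})$. This proves (c) and completes Proposition 3. ∎

**Corollary 3.** *For fixed $\alpha\ge0$ and $R=1+n^{-\alpha}$, we have $T_R(n)=n^{\min\{1,(2+\alpha)/3\}+o(1)}$.*

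*Proof.* Combine (a), (c) and (F1). ∎

## III. SUMMARY OF RESULTS

Table I restores the turn radius $r$. In every row the square and $r$ are fixed, the circles may overlap, and $n\to\infty$. The radius $R$ is fixed in all rows but the last.

**Table I. Worst-case length of the shortest tangential tour**

| Common radius | Length |
|---|---|
| $0\le R\le(\sqrt2-1)r$ | $(\pi+o(1))\,rn$ |
| $(\sqrt2-1)r\le R<r$ | $\big(\frac\pi2+2\arccos\frac{r+R}{2r}+o(1)\big)\,rn$ |
| $R=r$ | $(2\pi+o(1))\,rn/\log_2n$ |
| $R>r$ | $\Theta(n^{2/3})$ |
| $R=r(1+n^{-\alpha})$, fixed $\alpha\ge0$ | $n^{\min\{1,(2+\alpha)/3\}+o(1)}$ |

## IV. CONCLUSION

For congruent circles with centers in a fixed square, the equal radii assumed in [1] separate linear worst-case tours from tours of length $O(n^{2/3})$. At equality, no choice of paths or visiting order improves on $2\pi rn/\log_2n$ to leading order in the worst case. We have not determined a leading constant for $R>r$, and our bounds differ by a subpolynomial factor when $R$ decreases to $r$ with $n$. Circles of differing radii are a further open case.

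## V. APPENDIX

### A. Proof of Lemma 1

Rotate the plane so that the range of $\theta$ is $[-b,b]$. If $b\le\pi/2$, then $\dot z_1\ge0$, with strict inequality near a time when $\theta=0$. This contradicts $z(\ell)=z(0)$. Hence $b=\pi/2+\gamma$ with $\gamma>0$.

We claim that $\ell\ge\pi+2\omega$. Since $\ell\ge2b$, we may assume $\gamma<\omega$. The function $\cos\theta+\sin\gamma$ is nonnegative on $[-b,b]$, and the heading covers this range at speed at most one. Therefore

$$\int_0^\ell(\cos\theta+\sin\gamma)\,dt\ge\int_{-b}^b(\cos\theta+\sin\gamma)\,d\theta=2\cos\gamma+2b\sin\gamma .$$

On the other hand, (1) and $z(\ell)=z(0)$ give

$$\int_0^\ell\cos\theta\,dt=R\big(\sin\theta(\ell)-\sin\theta(0)\big)\le2R\le2\cos\omega .$$

It follows that

$$(\ell-2b)\sin\gamma\ge2(\cos\gamma-\cos\omega)\ge2(\omega-\gamma)\sin\gamma,$$

which proves the claim. Since $\pi+2\omega=\frac\pi2+(\frac\pi2+2\omega)\ge\frac c2+c$, the first assertion follows.

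Suppose $\theta(\ell)-\theta(0)$ is an even multiple of $\pi$. If it is nonzero, then $\ell\ge2\pi$. If it is zero, then $\theta$ has total variation at least $4b>2\pi$. In both cases $\ell\ge2c$.

Suppose it is an odd multiple. After a rigid motion, the vehicle goes from $(0,-R)$ with heading $0$ to $(0,R)$ with heading $\pi$. The initial left and right turning circles have centers $(0,1-R)$ and $(0,-1-R)$. The final ones have centers $(0,R-1)$ and $(0,1+R)$. We check Dubins' candidates.

* LSR and RSL do not exist, because the relevant centers are at distance $2R<2$.
* LSL and RSR each have two arcs of angle $3\pi/2$.
* In a CCC path the outer centers are $4\cos\psi$ apart, where $\psi=\omega$ for RLR and $\psi=\arccos\frac{1-R}2\ge\omega$ for LRL. The middle center is $(\pm2\sin\psi,0)$. The plus sign gives arcs $\psi,\ \pi+2\psi,\ \psi$. The minus sign gives two outer arcs of angle $2\pi-\psi\ge3\pi/2$.

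Since $\omega\le\pi/3$, the shortest candidate is RLR, with length $\pi+4\omega\ge2c$. ∎

### B. Proof of Lemma 2

By invariance under rigid motions, we may fix $(z,\theta)$.

If $2c=\pi+4\omega$, take $\chi=\pi$. The RLR path just found leads to $(z,\theta+\pi)$. Its arc angles lie in $(0,2\pi)$, and the distance between its outer centers lies in $(0,4)$. It therefore persists, with continuously varying length, under small changes of the final configuration.

Otherwise $2c=2\pi$, and we take $\chi=0$. Consider the LSL path with two quarter circles and a segment of length $\eta/4$. Flying it twice returns the vehicle to $(z,\theta)$ after length $2\pi+\eta/2$. All three pieces of the second copy are nondegenerate, so that copy also persists, with continuously varying length, under small changes of the final configuration. ∎

### C. Proof of Lemma 3

Choose $m$ so that any $m$ points in general position include $M$ in convex position. Split $X$ into $m$ nearly equal parts and apply the same-type lemma. The orientation determinant is affine in each of its three points. Its sign is therefore constant and nonzero when the points range over the convex hulls of three given subsets.

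Pick one point from each subset, and keep $M$ subsets whose chosen points are in convex position. Convex position is determined by the orientations of triples, so these subsets have the required property. ∎

### D. Proof of Lemma 4

The left turning circle of $(z,\theta)$ has center $z-\varepsilon\nu(\theta)$. The vector from the initial to the final left center is thus

$$\big(\lambda+2\varepsilon\sin(\tau/2)\big)e(\varphi)+\mu\nu(\varphi).$$

The first coefficient is at least $\varepsilon\tau/2$, while $|\mu|\le\varepsilon\tau^2/8$. So the direction $\psi$ of this vector satisfies $|\psi-\varphi|\le\tau/4$. Turn left to heading $\psi$, fly along this vector, and turn left to heading $\varphi+\tau/2$. ∎

### E. Proof of Lemma 5

We may assume that $p$ is visited first. Let $\Delta$ denote the change between the two visits. The point $y=z-\varepsilon\nu(\theta)$ satisfies $\dot y=(1-u)e(\theta)$, with $1-u\ge0$ and $|\theta-\theta_0|\le\sigma$. Hence

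$$|\langle\Delta y,\nu(\theta_0)\rangle|\le\tan\sigma\,\langle\Delta y,e(\theta_0)\rangle\le2\sigma\big(|q-p|+\varepsilon\sigma\big).$$

Moreover, $|\langle\Delta\nu,\nu(\theta_0)\rangle|\le1-\cos\sigma\le\sigma^2/2$. The result follows from $q-p=\Delta y+\varepsilon\Delta\nu$. ∎

### F. Proof of Lemma 6

Choose the points independently and uniformly. Suppose $m+2$ of them lie in a rectangle of area at most $A/N$, and let $p,q$ be a farthest pair among these. Each of the other $m$ points projects onto the segment $pq$, and forms with $p,q$ a triangle of area at most $A/(2N)$. These $m$ points therefore lie in a rectangle of area $2A/N$ determined by $p$ and $q$.

The probability that such a set exists is at most

$$N^2\binom Nm\Big(\frac{2A}N\Big)^m\le N^2\frac{(2A)^m}{m!}.$$

This is less than one when $m$ is a sufficiently large multiple of $\log2N$, with the multiple depending only on $A$. ∎
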